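# Matched Filtering and Estimation of Arbitrary Norms with Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections allow a signal to be correlated with a bank of templates without being reconstructed. The usual guarantees have an additive error that grows with the energy of the signal and the complexity of the bank. We ask what can be guaranteed *relative to the best match*, for an arbitrary signal in $\mathbb{R}^N$ and an arbitrary compact bank that is closed under negation. The measurements may depend on the bank.

For $C\log^2N\le M\le N$, we show that $M$ linear measurements suffice to select a template whose expected correlation is a fraction $\max\{M/N,\,1/\sqrt N\}$ of the largest one, up to a logarithmic factor. For the worst bank this fraction is optimal up to a logarithmic factor, even with adaptive measurements. The same receiver estimates every norm on $\mathbb{R}^N$ within a factor $O((N/M)\log N)$, with constant probability. For unconditional norms we improve the factor to $\sqrt{N/M}$ up to logarithms, which is optimal for that class.

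## 1 Introduction

Compressed sensing recovers a structured signal from a few linear measurements [1, 2]. Davenport, Wakin, and Baraniuk [3] observed that the same measurements support detection, classification, and estimation even when the signal has no structure and cannot be recovered. They showed that projecting from $N$ dimensions to $M$ multiplies the signal-to-noise ratio of a matched filter by about $M/N$. They also showed that the correlations $\langle s,x\rangle$ of a signal $x$ with all templates $s$ in a finite bank $S$ can be estimated with error of order

$$\|s\|_2\,\|x\|_2\,\sqrt{\log|S|/M}. \tag{1}$$

The bound (1) is useful when the bank is small and some template captures much of the energy of the signal. Otherwise it can exceed every correlation that we wish to estimate. This leaves open how much of the performance of a general bank survives compression. The natural benchmark is the output of the uncompressed bank,

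$$\|x\|:=\max_{s\in S}\,\langle s,x\rangle . \tag{2}$$

We assume that $S$ is compact, spans $\mathbb{R}^N$, and satisfies $S=-S$. Then (2) is a norm, and every norm has this form. The question therefore includes a basic problem about linear sketches: how well can an arbitrary norm be estimated from $M$ measurements? John's theorem [4] gives a factor $O(\sqrt N)$ from a constant number of measurements. We know of no earlier linear sketch that achieves a factor $o(\sqrt N)$ for all norms with $o(N)$ measurements.

We prove three main results.

1. **Selecting a template.** Say that a scheme has *efficiency* $\rho$ if its chosen template $\hat s$ satisfies $\mathbb{E}\langle\hat s,x\rangle\ge\rho\|x\|$ for every $x$. Let $\rho(N,M)$ be the best efficiency attainable with $M$ measurements for the worst bank. For $C\log^2N\le M\le N$,
$$c\,\max\Big\{\frac{M}{N\log N},\ \frac1{\sqrt N}\Big\}\ \le\ \rho(N,M)\ \le\ C\,\max\Big\{\frac MN,\ \sqrt{\frac{\log N}{N}}\Big\}. \tag{3}$$
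The lower bound uses nonadaptive measurements, and the upper bound allows adaptive ones. Up to logarithms, the efficiency is constant until $M\approx\sqrt N$ and then follows an $M/N$ law.

2. **Estimating any norm.** For $200\le M\le N$, a fixed linear filter followed by a random orthoprojector estimates any given norm within a factor $C(N/M)\log N$, with probability $3/4$.

3. **Unconditional norms.** If the norm is invariant under sign changes of the coordinates and $C\log^3N\le M\le N$, other nonadaptive measurements achieve the factor $C\sqrt{N/M}\,\log^{5/2}N$. Up to logarithms, $\ell_\infty$ is the hardest such norm.

All guarantees are for each fixed signal, with exact real measurements whose distribution may depend on the bank. For general norms we do not determine whether $N/M$ is the best factor in the second result. We do prove that (3) is the correct law for adaptive estimators that never overestimate.

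The main idea is a dichotomy. Norm minimization supplies a template whose correlation $q$ with the signal is known exactly. A second group of measurements then reconstructs the signal with an error controlled by $q$. If $q$ is large, we already have a good template. If $q$ is small, the reconstruction is accurate and reveals one.

Section 2 collects background. Section 3 analyzes the receiver and proves (3). Section 4 treats norm estimation. Section 5 discusses related work, and Section 6 concludes.

## 2 Gaussian Widths and Linear Sketches

Throughout, $N\ge2$, and $c,C$ denote positive absolute constants. We write $g$ for a standard Gaussian vector, and a *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. Let $K$ be the unit ball of (2). The dual norm $\|u\|_*=\max_{z\in K}\langle u,z\rangle$ has unit ball $\operatorname{conv}S$. Define the widths

$$w=\mathbb{E}\|g\|,\qquad w_*=\mathbb{E}\|g\|_* .$$

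By Jensen's inequality, replacing $g$ with an orthogonal projection of $g$ cannot increase either expectation.

We allow a scheme to output $\hat s\in\operatorname{conv}S$. Writing $\hat s$ as a convex combination of templates and sampling one of them gives an element of $S$ with the same expected correlation.

We use four known results.

**Lemma 2.1 [Gordon's escape theorem, [5]]** *Let $A$ be a closed subset of the unit sphere with $w_A:=\mathbb{E}\max_{v\in A}\langle g,v\rangle<\sqrt{m-1}$. The kernel of an $m\times N$ Gaussian matrix meets $A$ with probability at most $\exp(-(\sqrt{m-1}-w_A)^2/2)$.*

**Lemma 2.2 [Figiel and Tomczak-Jaegermann, Pisier, [6, 7]]** *For any norm on $\mathbb{R}^N$, let $T$ be the positive definite matrix of largest determinant subject to $\mathbb{E}\|Tg\|^2\le1$. Then*
$$\mathbb{E}\|Tg\|\cdot\mathbb{E}\|T^{-1}g\|_*\le CN\log N .$$

**Lemma 2.3 [John, [4]]** *There are templates $s_1,\dots,s_n\in S$, with $n\le N^2$, and positive weights $p_j$ summing to one, such that $\sum_jp_j\langle s_j,x\rangle^2\ge\|x\|^2/N$ for all $x$.*

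**Lemma 2.4 [Coordinate sketches]** *Let $n\le N^2$, $m\ge1$, and $\delta=N^{-3}/100$. From $Cm\log N$ nonadaptive measurements of $u\in\mathbb{R}^n$ one can compute, with probability at least $1-\delta$, factor-two estimates of $\|u\|_1$ and $\|u\|_2$ and a vector $z$ such that for every $i$,*
$$z_iu_i\ge0,\qquad |u_i|-\eta\le|z_i|\le|u_i|,\qquad\text{where }\ \eta=\min\Big\{\frac{\|u\|_2}{\sqrt m},\frac{\|u\|_1}{m}\Big\}.$$

*Proof:* The norm estimates are those of [8, 9]. CountSketch [10] uses $O(k\log(n/\delta))$ measurements to estimate every coordinate within $\|u'\|_2/\sqrt k$, where $u'$ is $u$ with its $k$ largest entries removed. Since $\|u'\|_2\le\min\{\|u\|_2,\|u\|_1/\sqrt k\}$, the choice $k=\lceil9m\rceil$ gives error at most $\eta/3$. The norm estimates provide a number in $[\eta/3,2\eta/3]$. Soft thresholding at that level gives $z$. □

## 3 Compressed Matched Filtering

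### 3.1 The Compressive Correlator

We first examine the estimator of [3]. Given $Gr$, where $G$ is an $m\times N$ Gaussian matrix, it estimates $\langle s,r\rangle$ by $\langle s,h\rangle$, with

$$h=\tfrac1m\,G^TGr .$$

Suppose $r\ne0$, and let $P$ be the projection onto $r^\perp$. The vector $Gr$ is independent of $GP$. Hence, in distribution,

$$h=\frac{\chi^2}{m}\,(r+W),\qquad W=\frac{\|r\|_2}{\chi}\,Pg, \tag{4}$$

where $\chi^2$ is chi-squared with $m$ degrees of freedom and is independent of $g$.

**Lemma 3.1** *Let $m\ge100$, and let $t\in S$ maximize $\langle t,h\rangle$. Then*
$$\mathbb{E}\langle t,r\rangle\ \ge\ \Big(\|r\|-\frac{3\,w\,\|r\|_2}{2\sqrt m}\Big)_+ .$$

*Proof:* The case $r=0$ is trivial. Otherwise (4) gives $\langle t,r+W\rangle=\|r+W\|$, so
$$\langle t,r\rangle\ge\|r+W\|-\|W\| .$$
Jensen's inequality gives $\mathbb{E}\|r+W\|\ge\|r\|$. Since $W$ is symmetric and $\|r+W\|+\|r-W\|\ge2\|W\|$, we also have $\mathbb{E}\|r+W\|\ge\mathbb{E}\|W\|$. Thus $\mathbb{E}\langle t,r\rangle\ge(\|r\|-\mathbb{E}\|W\|)_+$. Finally,
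$$\mathbb{E}\|W\|\le w\,\|r\|_2\,(\mathbb{E}\chi^{-2})^{1/2}=\frac{w\,\|r\|_2}{\sqrt{m-2}}\le\frac{3\,w\,\|r\|_2}{2\sqrt m}. \qquad\square$$

On its own, this bound gives no positive efficiency for any bank. If $R$ is the Euclidean radius of $K$, then $Rw\ge\mathbb{E}\|g\|_2\ge\sqrt{N-1}$. The bound therefore vanishes at the longest vector of $K$ whenever $m<N$. We will apply it to a residual instead.

### 3.2 A Two-Stage Receiver

Let $G_1,G_2$ be independent $m\times N$ Gaussian matrices with $m\ge100$. From $G_1x$ and $G_2x$ the receiver computes

$$\hat x\in\arg\min\{\|z\|:G_1z=G_1x\},\qquad q=\|\hat x\|,\qquad h=\tfrac1m\,G_2^T(G_2x-G_2\hat x).$$

Write $r=x-\hat x$ and $\kappa=ww_*/m$. Since $x$ is feasible, $q\le\|x\|$ and $\|r\|\le2\|x\|$. Conditionally on $G_1$, the vector $h$ has the form (4).

**Theorem 3.2** *For every $x$, the following hold.*

*(a) From $G_1$ and $G_1x$ one can compute $t_1\in\operatorname{conv}S$ with $\langle t_1,x\rangle=q$.*

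*(b) With probability at least $1-e^{-m/32}$,*
$$\|r\|_2\le\frac{2w_*}{\sqrt m}\,q. \tag{5}$$

*(c) The estimate $\tilde x=\hat x+h$ satisfies $\mathbb{E}[\tilde x\mid G_1]=x$. When (5) holds,*
$$\mathbb{E}\big[\|\tilde x-x\|\ \big|\ G_1\big]\le2\kappa q+3\|x\|/\sqrt m .$$

*Proof:* (a) Equip the range of $G_1$ with the norm $y\mapsto\min\{\|z\|:G_1z=y\}$, and let $\lambda$ be a norming functional of $G_1x$. Then $\langle\lambda,G_1x\rangle=q$ and $\langle\lambda,G_1z\rangle\le\|z\|$ for all $z$. Take $t_1=G_1^T\lambda$.

(b) We may assume $x\ne0$. Put $\theta=\sqrt m/(2w_*)$, and let $A$ be the set of unit vectors in $\theta K+\mathbb{R}x$. Let $Q$ be the projection onto $x^\perp$, and put $\bar x=x/\|x\|_2$. For $v\in A$,
$$\langle g,v\rangle=\langle Qg,v\rangle+\langle g,\bar x\rangle\langle v,\bar x\rangle\le\theta\|Qg\|_*+|\langle g,\bar x\rangle| .$$
Thus $w_A\le\sqrt m/2+1$, and $\sqrt{m-1}-w_A\ge\sqrt m/4$. By Lemma 2.1, $\ker G_1$ misses $A$ with probability at least $1-e^{-m/32}$.

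If (5) fails, then $r\ne0$ and $\hat x/\|r\|_2\in\theta K$. In that case $(\hat x-x)/\|r\|_2$ belongs to both $A$ and $\ker G_1$. This proves (b).

(c) Unbiasedness follows from $\mathbb{E}\,G_2^TG_2=mI$. By (4),
$$\tilde x-x=\Big(\frac{\chi^2}{m}-1\Big)r+\frac{\chi\|r\|_2}{m}\,Pg .$$
The expected norm of this vector is at most $\sqrt{2/m}\,\|r\|+w\|r\|_2/\sqrt m$. Now use (5) and $\|r\|\le2\|x\|$. □

The familiar form of (5) has $\|x\|$ on the right. Having the observed value $q$ there is what makes the dichotomy work. To exploit it, let $t_2\in S$ maximize $\langle t_2,h\rangle$, and set

$$\hat s=\tfrac23\,t_1+\tfrac13\,t_2. \tag{6}$$

**Theorem 3.3** *The receiver (6) has efficiency at least $1/(6+18\kappa)$. Consequently, for every bank there is an invertible matrix $T$ with the following property. If $200\le M\le N$ and $\Phi$ is an $M\times N$ random orthoprojector, then the measurements $\Phi T^{-1}x$ achieve efficiency at least $cM/(N\log N)$.*

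*Proof:* We have $\langle t_2,x\rangle\ge\langle t_2,r\rangle-q$. Theorem 3.2(a) and Lemma 3.1 therefore give
$$3\,\mathbb{E}[\langle\hat s,x\rangle\mid G_1]\ \ge\ q+\Big(\|r\|-\frac{3w\|r\|_2}{2\sqrt m}\Big)_+ .$$
The right side is always nonnegative. Since $\|r\|\ge\|x\|-q$, on the event (5) it is at least
$$q+\big(\|x\|-(1+3\kappa)q\big)_+\ \ge\ \frac{\|x\|}{1+3\kappa}.$$
That event has probability greater than $1/2$, which proves the first claim.

Now take $T$ from Lemma 2.2 and $m=\lfloor M/2\rfloor$. Apply the first claim to the signal $T^{-1}x$ and the bank $TS$. All correlations are unchanged. The new norm is $z\mapsto\|Tz\|$ and its dual is $u\mapsto\|T^{-1}u\|_*$, so $\kappa\le CN\log N/m$.

Finally, an $M\times N$ Gaussian matrix factors as $B\Phi$, where $\Phi$ is a random orthoprojector and $B$ is an independent $M\times M$ matrix. The receiver can draw $B$ itself. □

Some banks need no filter. The matrix $T$ in Lemma 2.2 is unique, by strict concavity of $\log\det$, so it commutes with every orthogonal symmetry of $S$. If these symmetries act irreducibly, then $T$ is a multiple of the identity. The measurements of [3] thus serve all such banks without modification.

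### 3.3 Very Few Measurements

For small $M$ it is better to search only among the templates supplied by John's theorem. We do this with the random rescaling known as precision sampling [11].

**Theorem 3.4** *For every bank, $C\log^2N$ nonadaptive measurements achieve efficiency at least $1/(8\sqrt N)$.*

*Proof:* Take $s_j,p_j$ from Lemma 2.3 and independent standard exponential variables $E_j$. Define
$$v_j=\sqrt{p_j}\,\langle s_j,x\rangle,\qquad u_j=v_j/\sqrt{E_j}.$$
The vector $u$ is linear in $x$. Apply Lemma 2.4 to it with $m=320(4+\log n)$. Choose $j$ to maximize $|z_j|\sqrt{E_j/p_j}$, and output $\operatorname{sign}(z_j)s_j$, with $\operatorname{sign}(0)=0$. When the sketch succeeds, the correlation of the output with $x$ is at least this maximum. In particular it is nonnegative.

Assume $x\neq 0$ and normalize so that $\|v\|_2=1$. Then $\|x\|\le\sqrt N$. Let $J$ maximize $|u_j|$. The variable $u_J^{-2}$ is standard exponential, and $\Pr(J=j)=v_j^2$. We use three estimates.

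* We have $1/4\le u_J^2\le20$, except with probability at most $e^{-4}+1/20<0.07$.
* We have $|\langle s_J,x\rangle|\ge1/2$, except with probability at most $\sum_jp_j/4=1/4$.
* Since $\Pr(u_j^2>t)\le\min\{1,v_j^2/t\}$,
$$\sum_j\mathbb{E}\min\{u_j^2,20\}\le\sum_jv_j^2\big(1+\log(20/v_j^2)\big)\le4+\log n .$$
Hence $\sum_j\min\{u_j^2,20\}\le20(4+\log n)$, except with probability at most $0.05$.

With probability at least $0.6$, all three conclusions hold and the sketch succeeds. Then $\eta\le\|u\|_2/\sqrt m\le1/4\le|u_J|/2$, so the output has correlation at least $|\langle s_J,x\rangle|/2\ge1/4$. The expected correlation is therefore at least $0.15-\delta\|x\|\ge\|x\|/(8\sqrt N)$. □

Theorems 3.3 and 3.4 prove the lower bound in (3).

### 3.4 A Converse for Adaptive Measurements

When $S$ is the unit sphere, a random projection has efficiency about $\sqrt{M/N}$. One might hope for the same with every bank, perhaps by choosing each measurement in light of the earlier ones. The next theorem rules this out.

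**Theorem 3.5** *For $1\le M\le N$ there are a finite bank $S$ and a random signal $X$, with $0<\mathbb{E}\|X\|<\infty$, such that every adaptive scheme with $M$ linear measurements satisfies*
$$\mathbb{E}|\langle\hat s,X\rangle|\le C\Big(\frac MN+\sqrt{\frac{\log N}{N}}\Big)\,\mathbb{E}\|X\| .$$

*Proof:* By adjusting $C$ and allowing extra measurements, we may assume that $N$ is large and $\log N\le M\le N/2$. Put $k=M+1$ and $n=\lceil e^{10k}\rceil$. We write $P_F$ for the projection onto a subspace $F$.

*Step 1: the bank.* Draw independent standard Gaussian vectors $a_1,\dots,a_n\in\mathbb{R}^N$. We claim that, with positive probability, they span $\mathbb{R}^N$ and have the following properties.

(i) $\max_j\|a_j\|_2\le6\sqrt N$ and $\frac1n\sum_j\|a_j\|_2^2\ge N/2$.

(ii) For every $k$-dimensional subspace $F$, fewer than $N$ indices $j$ satisfy $\|P_Fa_j\|_2>7\sqrt k$.

(iii) For every $k\times N$ matrix $U$ with orthonormal rows and every $y\in\mathbb{R}^k$ with $\|y\|_2^2\le10k$,
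$$\frac1n\sum_je^{-\|y-Ua_j\|_2^2/2}\ \ge\ \Big(1-\frac1N\Big)\,2^{-k/2}e^{-\|y\|_2^2/4}.$$

The vectors span almost surely, and we check that each property holds with probability tending to one. Property (i) follows from Gaussian concentration and $n\le e^{11N}$.

For (ii), let $A$ be the matrix whose rows are $N$ specified vectors $a_j$. The function $A\mapsto\max_F\|AP_F\|_{\rm Frob}$ is 1-Lipschitz. Its mean is at most $\sqrt k\,\mathbb{E}\|A\|_{\rm op}\le2\sqrt{kN}$. It therefore exceeds $7\sqrt{kN}$ with probability at most $e^{-12.5kN}$. A union bound over at most $e^{11kN}$ choices of rows proves (ii).

For (iii), each summand lies in $[0,1]$ and has mean $2^{-k/2}e^{-\|y\|_2^2/4}\ge e^{-3k}$. Since $e^{-k}\le1/N$, it suffices to bound the deviation from the mean by $e^{-4k}$, uniformly in $(U,y)$. Under (i), the average and its mean are both $7\sqrt N$-Lipschitz in $(U,y)$. It thus suffices to bound the deviation by $e^{-4k}/2$ on a net of mesh $e^{-4k}/(28\sqrt N)$. There is such a net with at most $e^{CNk^2}$ points. By Hoeffding's inequality, each point fails with probability at most
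$$2\exp(-ne^{-8k}/2)\le2\exp(-Ne^k/2).$$
A union bound proves (iii).

Fix such vectors and let $S=\{\pm a_j\}$. Let $X=a_J+g$, with $J$ uniform and independent of $g$. Then
$$\mathbb{E}\|X\|\ge\mathbb{E}\langle a_J,X\rangle\ge N/2. \tag{7}$$

*Step 2: the measurements are nearly Gaussian.* Fix the internal randomness of the scheme, and let it measure its own output $\hat s$ as a $k$th measurement. By Gram–Schmidt, we may take the measurement vectors $u_1,\dots,u_k$ to be orthonormal, replacing any redundant measurement by a new one. Each $u_i$ is a function of the earlier outcomes $y_1,\dots,y_{i-1}$.

Let $U(y)$ be the matrix with rows $u_i$, and let $F$ be their span. Since $\hat s\in F\cap\operatorname{conv}S$,
$$|\langle\hat s,X\rangle|\le\|P_FX\|=\max_j\Big|\sum_i\langle a_j,u_i\rangle y_i\Big|=:V(y).$$

Given $J$ and the past, $y_i$ has law $\mathcal N(\langle u_i,a_J\rangle,1)$. Hence $y$ has density
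$$p(y)=(2\pi)^{-k/2}\,\frac1n\sum_je^{-\|y-U(y)a_j\|_2^2/2}.$$
Let $p_0$ be the density of $\mathcal N(0,2I_k)$, and let $\mathbb{E}_0$ denote expectation under it. By (iii), $p\ge(1-1/N)p_0$ on the ball $B=\{\|y\|_2^2\le10k\}$. The complement of $B$ has $p_0$-probability at most $e^{-k}\le1/N$.

The function $p-(1-1/N)p_0\mathbf 1_B$ therefore lies between $0$ and $p$ and has integral at most $2/N$. By (i), $V\le6\sqrt N\|X\|_2$, so $\mathbb{E}V^2\le CN^2$. The Cauchy–Schwarz inequality now gives
$$\mathbb{E}V\le\mathbb{E}_0V+\sqrt{(2/N)\,\mathbb{E}V^2}\le\mathbb{E}_0V+C\sqrt N. \tag{8}$$

*Step 3: the Gaussian case.* Call an index $j$ *active at time $i$* if $\sum_{i'\le i}\langle a_j,u_{i'}\rangle^2>49k$. This event is determined before $y_i$ is seen. By (ii), fewer than $N$ indices ever become active. List them as $j_1,j_2,\dots$ in order of activation, breaking ties by index.

For $\ell<N$, put $c_{\ell i}=\langle a_{j_\ell},u_i\rangle$ if at least $\ell$ indices are active at time $i$, and put $c_{\ell i}=0$ otherwise. The coefficient $c_{\ell i}$ depends only on $y_1,\dots,y_{i-1}$, and $\sum_ic_{\ell i}^2\le36N$. Under $p_0$, the sums $Z_\ell=\sum_ic_{\ell i}y_i$ consequently satisfy $\mathbb{E}_0e^{\lambda Z_\ell}\le e^{36N\lambda^2}$ for all real $\lambda$. It follows that
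$$\mathbb{E}_0\max_{\ell<N}|Z_\ell|\le12\sqrt{N\log(2N)} .$$

For each $j$, split $\sum_i\langle a_j,u_i\rangle y_i$ according to whether $j$ is active at time $i$. The inactive part has absolute value at most $7\sqrt k\,\|y\|_2$. The active part is either empty or one of the $Z_\ell$. Together with (8), this gives
$$\mathbb{E}\|P_FX\|\le10k+C\sqrt{N\log N}. \tag{9}$$
Comparing (9) with (7) proves the theorem. □

This completes the proof of (3). The hard signal is simply a template plus white Gaussian noise, which is the classification model of [3].

## 4 Compressed Norm Estimation

We now ask for the value $\|x\|$. A scheme has *distortion* $D$ if, for every $x$, its output lies in $[\|x\|,D\|x\|]$ with probability at least $3/4$. Taking the median of $O(\log(1/\varepsilon))$ independent repetitions reduces the failure probability to $\varepsilon$.

### 4.1 Arbitrary Norms

**Theorem 4.1** *In the setting of Section 3.2, with probability at least $3/4$,*
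$$\tfrac1{40}\|x\|\ \le\ q+\|h\|\ \le\ 41(1+\kappa)\|x\| .$$
*Consequently, for every norm and $200\le M\le N$, the measurements $\Phi T^{-1}x$ of Theorem 3.3 achieve distortion $C(N/M)\log N$.*

*Proof:* The event (5) fails with probability less than $0.05$. Condition on a matrix $G_1$ for which it holds. If $r=0$, the estimate is exact, so assume $r\ne0$. By (4),
$$\mathbb{E}\|h\|\le\|r\|+w\|r\|_2/\sqrt m\le2(1+\kappa)\|x\| .$$
Markov's inequality gives the upper bound, except with probability $0.05$.

For the lower bound, choose $t\in S$ with $\langle t,r\rangle=\|r\|$. Given $\chi$, the variable $\langle t,r+W\rangle$ is Gaussian with mean $\|r\|$. If $Z\sim\mathcal N(\mu,\sigma^2)$ with $\mu,\sigma>0$, and $\varepsilon\le1/2$, then
$$\Pr(|Z|\le\varepsilon\mu)\le\frac{2\varepsilon\mu}{\sigma\sqrt{2\pi}}\,e^{-\mu^2/(8\sigma^2)}\le\varepsilon .$$
The final bound also holds when $\sigma=0$. Hence $\|r+W\|\ge\|r\|/20$, except with probability $0.05$. By Chebyshev's inequality, $\chi^2\ge m/2$, except with probability $8/m\le0.08$. When both hold,
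$$q+\|h\|\ge q+\|r\|/40\ge\|x\|/40 .$$
The failure probabilities sum to less than $1/4$. The second claim follows by the change of variables used in Theorem 3.3. □

For example, $N^{0.9}$ measurements estimate any norm within a factor $O(N^{0.1}\log N)$.

When false alarms are unacceptable, one wants an estimate that never exceeds $\|x\|$. For this problem our bounds match up to logarithms.

**Corollary 4.2** *Let $C\log^2N\le M\le N$. Consider adaptive schemes with $M$ measurements whose output satisfies $A\le\|x\|$ for every signal and every outcome of their randomness. For the worst norm, the best $\rho$ such that $\mathbb{E}A\ge\rho\|x\|$ for all $x$ obeys both bounds in (3). Two rounds of measurement attain the lower bound.*

*Proof:* Select $\hat s$ with $M-1$ nonadaptive measurements, measure $\langle\hat s,x\rangle$, and output its absolute value. For the converse, use the bank and signal of Theorem 3.5. The signals $X$ and $P_FX$ produce identical measurements, so $A\le\|P_FX\|$. Now apply (7) and (9). □

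### 4.2 Unconditional Norms

A norm is *unconditional* if it is invariant under sign changes of the coordinates. Such a norm is nondecreasing in each $|x_i|$. The class contains all weighted and iterated mixed $\ell_p$ norms and all overlapping group norms. No permutation symmetry is assumed.

**Theorem 4.3** *For every unconditional norm and $1\le D\le\sqrt N$, there is a nonadaptive scheme with at most $C(N/D^2)\log^3N$ measurements and distortion $CD\log N$. Conversely, every scheme for $\ell_\infty$ with $M$ measurements, adaptive or not, has distortion at least $c\sqrt{N/(M\log N)}$.*

*Proof:* We begin with Lozanovskii's normalization [12]. Let $d$ maximize $\prod_id_i$ over the positive vectors of $K$. First-order optimality gives $\sum_i|z_i|/d_i\le N$ on $K$, and monotonicity gives $\|z\|\le\max_i|z_i|/d_i$. After rescaling the coordinates, we may therefore assume that
$$\|z\|_1/N\le\|z\|\le\|z\|_\infty\quad\text{for all }z. \tag{10}$$

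*The scheme.* Divide the coordinates into $L\le2+\log_2N$ classes of the form $\{i:\omega\le\|e_i\|<2\omega\}$, where $\omega$ is a power of two. Put $m=\lceil N/D^2\rceil$ and $\Lambda=100\log(100N)$. Draw independent variables $U_i$, uniform on $(0,1)$.

For each class, let $v$ be the restriction of $x$ to that class. We compute four lower bounds on $\|v\|$. The quantities
$$\alpha=\|v\|_1/N,\qquad\beta=\omega\|v\|_2^2/\|v\|_1$$
are at most $\|v\|$, because of (10) and $\beta\le\omega\|v\|_\infty$. (Set $\beta=0$ if $v=0$.) The norm estimates of Lemma 2.4 give numbers in $[\alpha/8,\alpha]$ and $[\beta/8,\beta]$.

Next, for $p=1,2$, apply Lemma 2.4 with parameter $400\Lambda m$ to the vector $u_i=v_i/U_i^{1/p}$. Set $y^{(p)}_i=z_iU_i^{1/p}$. Then $|y_i^{(p)}|\le|v_i|$, so $\|y^{(p)}\|\le\|v\|$. Moreover,
$$|y^{(p)}_i|\ge|v_i|/2\quad\text{whenever}\quad|u_i|\ge2\eta. \tag{11}$$

Let $A$ be the largest of these $4L$ lower bounds. The scheme uses $O(m\log^3N)$ measurements. All the sketches succeed, except with probability $3L\delta\le0.02$, and then $A\le\|x\|$.

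*The analysis.* Assume $x\ne0$. Fix a class with $\|v\|\ge\|x\|/L$, and normalize so that $\|v\|=1$. We show that $A\ge1/(8D)$ with the required probability, so that $8DL\cdot A$ has distortion $8DL$.

This is immediate if $\alpha\ge1/D$ or $\beta\ge1/D$. Otherwise,
$$\|v\|_1\le mD,\qquad\|v\|_2^2\le m/\omega. \tag{12}$$
Let $H=\{i:|v_i|\ge1/2\}$. By (10), $1/2\le\|v_H\|\le1$. For either value of $p$,
$$\sum_i|v_i|^p/U_i\le\Lambda\|v\|_p^p, \tag{13}$$
except with probability $0.02$. Indeed, all $U_i$ exceed $1/(100N)$ with probability at least $0.99$, and Markov's inequality applies because $\mathbb{E}[U_i^{-1};\,U_i>1/(100N)]=\Lambda/100$.

*Case 1: $\omega\ge1/D$.* We use $p=2$. Since
$$1/2\le\|v_H\|\le2\omega\|v_H\|_1\le4\omega\|v_H\|_2^2,$$
(12) and (13) give $\eta^2\le\|v_H\|_2^2/50$. Thus (11) applies to every $i\in H$ with $U_i\le12v_i^2/\|v_H\|_2^2$. Such an index exists, except with probability $e^{-12}$. It gives $\|y^{(2)}\|\ge\omega/4\ge1/(4D)$.

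*Case 2: $\omega<1/D$.* We use $p=1$. By (12) and (13), $\eta\le D/400$. For $i\in H$, put
$$\pi_i=\min\{1,\,200|v_i|/D\}\ge1/D .$$
Then (11) applies on the set $R=\{i\in H:U_i\le\pi_i\}$.

Choose $t\ge0$ with $\|t\|_*\le1$ and $\sum_{i\in H}t_i|v_i|=\|v_H\|=:a$. Note that $t_i\le\|e_i\|<2/D$ on $H$. The sum $Z=\sum_{i\in R}t_i|v_i|/\pi_i$ has mean $a$, and its variance is at most
$$\sum_{i\in H:\,\pi_i<1}\frac{t_i^2v_i^2}{\pi_i}\le\frac D{200}\sum_{i\in H}t_i^2|v_i|\le\frac a{100}.$$
By Chebyshev's inequality, $Z\ge a/2\ge1/4$, except with probability $0.08$. Then
$$\|y^{(1)}\|\ge\frac12\sum_{i\in R}t_i|v_i|\ge\frac Z{2D}\ge\frac1{8D}.$$
In both cases the total failure probability is less than $1/4$.

*The converse.* This is a standard hidden-spike argument (compare [13, 14]), included for completeness. Compare the signals $g$ and $g+\mu e_I$, where $I$ is uniform and $\mu=\frac15\sqrt{N/M}$. Let $F$ be the span of the measurement vectors. The relative entropy of the observations under $g$, with respect to those under $g+\mu e_i$, is $\frac12\mu^2\,\mathbb{E}\|P_Fe_i\|_2^2$, with the expectation taken under $g$. Its average over $i$ is at most $1/50$. By Pinsker's inequality and convexity, the two observation laws are within $0.1$ in total variation.

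We have $\|g\|_\infty\le b:=C\sqrt{\log N}$ with probability $0.99$. If a scheme had distortion $D'$ with $D'b<\mu-b$, it would identify each of the two laws with probability at least $0.74$. This is impossible, so $2D'\ge D'+1\ge\mu/b$. □

## 5 Related Work

The closest work in signal processing is [3] and its journal development [15]. Their guarantees for correlations are additive and Euclidean, as in (1). The efficiency in (3) is relative to the best match and has no dependence on the size of the bank.

The parallel with data streams was already drawn in [3]. Since then, near-optimal sketches have been developed for particular families of norms, including $\ell_p$ norms and mixed norms [11, 13, 14, 16]. Błasiok, Braverman, Chestnut, Krauthgamer, and Yang [17] characterize the space needed for every norm invariant under both permutations and sign changes. Their result is finer than ours on that class. Theorem 4.3 shows that its worst-case tradeoff persists without permutation invariance.

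For general norms, Andoni, Krauthgamer, and Razenshteyn [18] characterize when sketches of constant size and constant distortion exist. Backurs et al. [19] study sparse recovery in norms that already admit good linear sketches. Theorem 4.1 supplies a tradeoff that holds for every norm.

More is known for encoders that see the whole signal. Random partitions by translates of the unit ball, as in [20], lead to nonlinear sketches of about $N/D$ bits for comparing two vectors at distortion $D$. Barvinok's polytope approximations [21] let an encoder name a template of efficiency about $\sqrt{M/N}$ using roughly $M\log N$ bits. Theorem 3.5 shows that linear measurements cannot match this rate.

Our proofs use several classical ideas. Inequality (5) is a variant of the low-$M^*$ estimate [5, 7]. The Gaussian correction in the second stage is Mathé's randomized approximation method [22], which Heinrich [23] combined with nonlinear Euclidean recovery for $\ell_p$ spaces. What we add is control of the error by the certified value $q$, which makes the method useful even when the reconstruction error is much larger than the signal. The converse uses a random polytope in the manner of Gluskin [24] and a uniform version of Wyner's soft covering argument [25].

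## 6 Conclusion

Every symmetric template bank retains, in expectation, about an $M/N$ fraction of its output under suitable compressive measurements. Once $M$ exceeds $\sqrt N$, no linear measurement scheme can guarantee more, apart from logarithmic factors. The same receiver estimates every norm with distortion about $N/M$.

Two questions remain. The first is to determine the logarithmic factors in (3). The second concerns estimators that may err in either direction. For these, the worst-case distortion over all norms lies between $\sqrt{N/M}$ and $\min\{\sqrt N,N/M\}$, up to logarithms. By Theorem 4.3, any norm that is substantially harder than $\ell_\infty$ must fail to be unconditional in every basis.
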